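\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\levy}{L\'evy }
\newcommand{\R}{\mathbb R}
\newcommand{\e}{{\rm E}}
\newcommand{\p}{{\rm P}}
\newcommand{\D}{{\mathrm d}}
\newcommand{\1}[1]{\mathbf 1_{\{#1\}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{assJ}{Assumption J}
\newtheorem*{assD}{Assumption D}
\newtheorem*{assB}{Assumption B}

\begin{document}

\title{The occupation semigroup of one-sided Markov additive processes
with infinitely many phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
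\maketitle

\begin{abstract}
For a Markov additive process without negative jumps, let $R(x)$ be the
expected occupation time at level $-x$ per unit of occupation time at level
zero. With finitely many phases, none of them a subordinator, Ivanovs,
Latouche and Taylor showed that $R(x)=e^{Rx}$, where $R$ is a left solution of
$F(\cdot)=0$ and $F$ is the matrix exponent.

We extend this theorem to infinite phase spaces. The semigroup property holds
if the phase is any jump process and no phase is a subordinator. It also holds
if the phase is any Borel right process, a diffusion for instance, and the
level has a Brownian part that locally dominates its drift and jumps. The
proof splits paths at an intermediate level, which answers a question of the
same authors.

In two settings we show that $R(x)=e^{Rx}$ and that $R$ is the \emph{minimal}
left solution. The first is a countable irreducible phase process with
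arbitrary rates and no subordinators. The second is a Markov modulated \levy
process with an arbitrary phase process, bounded coefficients and volatility
bounded away from zero. There $R$ may be unbounded and the equation is
understood weakly.
\end{abstract}

\section{Introduction}

A Markov additive process (MAP) is a Markov process $(X,J)$ on $\R\times E$
whose transitions are invariant under translation of the first coordinate. One
calls $X$ the \emph{level} and $J$ the \emph{phase}, and the MAP is
\emph{one-sided} if $X$ has no negative jumps. When $E$ is finite, the level
follows a \levy process $X^{(i)}$ during each sojourn in phase~$i$, and the law
is encoded by the matrix exponent $F$, through
$\e[e^{\alpha X_t};J_t]=e^{tF(\alpha)}$.

Suppose that $E$ is finite, $J$ is irreducible and no $X^{(i)}$ is a
subordinator. Ivanovs, Latouche and Taylor~\cite{ILT} consider
\begin{equation}\label{e:ratio}
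R_{ij}(x)=\frac{\e_i[L_j(-x,\theta')]}{\e_i[L_i(0,\theta')]},
\end{equation}
where $L_j(x,t)$ is the occupation density of $(x,j)$ before time $t$, and
$\theta'$ is the first visit to level~0 from the first change of phase onwards.
Their Theorem~5.2 states that $R(x)=e^{Rx}$ for a left solution $R$ of
$F(\cdot)=0$. The proof uses time reversal and the relation $R=H^{-1}GH$, where
$G$ is the first passage generator and $H$ is the matrix of expected occupation
times at zero. In Remark~5.7 they leave open whether the semigroup property can
be proved directly, by splitting the path at its visits to level~$-x$.

When $E$ is infinite, $H$ need not have a bounded inverse and $J$ need not have
a stationary distribution. Our purpose is to give the direct proof and to use
it to remove the finiteness of~$E$. We obtain the following.
\begin{itemize}
\item Kernels $R(x)$ that extend \eqref{e:ratio} exist and form a semigroup for
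every jump phase process without subordinators (Assumption~J), and for every
phase process if the level has a locally dominant Brownian part
(Assumption~D). Both cases follow from a condition on the occupation density
which is necessary as well as sufficient (Theorem~\ref{t:semigroup}).
\item For a Markov modulated \levy process with an arbitrary phase process,
bounded coefficients and volatility bounded away from zero, the semigroup is
strongly continuous on a space of measures. Its generator is the minimal left
solution of $F(\cdot)=0$, in a weak sense (Theorem~\ref{t:generator}). The same
proof covers the setting of~\cite{ILT}, where the weak equation is the usual
one.
\item For a countable irreducible phase process without subordinators, $R$ is a
matrix and is the minimal entrywise solution. No bound on the rates or on the
\levy triplets is needed (Theorem~\ref{t:countable}).
\end{itemize}

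For lattice levels, the rate matrix and its minimality go back to
Neuts~\cite{Neuts}, and Tweedie~\cite{Tweedie} extended them to general phase
spaces. Our results are non-lattice counterparts of that extension.
Sengupta~\cite{Sengupta} and Asmussen~\cite{Asmussen} obtained
matrix-exponential forms with finitely many phases, and Bean and
O'Reilly~\cite{BO} an operator version for a fluid queue driven by another
fluid queue. For MAPs with general phase spaces, Kaspi~\cite{Kaspi82,Kaspi84}
used excursion theory to study ladder processes and storage models, and
Miyazawa and Zwart~\cite{MZ} derived Wiener--Hopf factorisations. Bielecki,
Cheng and Gong~\cite{BCG} studied first passage operators of Brownian motion
with time-dependent coefficients. The closest recent work is that of
Noba~\cite{Noba}, who pairs local times with exit systems to construct scale
operators. There the phase is piecewise deterministic, and the level has
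bounded variation and finitely many jumps in bounded intervals. Our main tool
is also the exit system of Maisonneuve~\cite{Mais}. What has to be shown is
that the occupation density can serve as its clock when the visits to a level
are not isolated.

Section~\ref{s:prelim} fixes the notation and the assumptions, and
Section~\ref{s:occ} relates occupation times to excursions. The kernels $R(x)$
are constructed in Section~\ref{s:R} and their generator is identified in
Section~\ref{s:gen}. Section~\ref{s:appl} gives two applications, and
Section~\ref{s:concl} comments on the assumptions.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and assumptions}

Throughout, $E$ is a Borel subset of a compact metric space and $(X,J)$ is a
Borel right process~\cite{Sharpe} on $\R\times E$, with lifetime $\zeta$ and
shift operators $\vartheta_t$. The law of $(X+x,J)$ under $\p_i=\p_{0,i}$ is
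$\p_{x,i}$. On $[0,\zeta)$ the level has left limits and no negative jumps.

Functions vanish at the cemetery state, and ``measurable'' means universally
measurable. Kernels may take the value $\infty$. Like matrices, they act on
functions written to their right and on measures written to their left. We put
$\overline X_t=\sup_{s\le t}X_s$ and
\[
\tau_x=\inf\{t\ge0:X_t=x\},\qquad
\tau_x^+=\inf\{t\ge0:X_t\ge x\}\wedge\zeta .
\]

\subsection{The jump case}

\begin{assJ}
The phase stays in state $i$ for an exponential time with finite rate. During
this time $X$ has the increments of a \levy process $X^{(i)}$ which is not a
subordinator. The process is then killed, or it moves to another phase with a
non-negative jump of the level, according to a law that depends only on~$i$. It
is also killed at explosion. All the data are Borel in~$i$.
\end{assJ}

For finite $E$ and irreducible $J$ this is the non-lattice model of~\cite{ILT}.

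\subsection{The diffusive case}

\begin{assD}
Under each $\p_{x,i}$ the level, frozen at $X_{\zeta-}$ from time $\zeta$ on,
is a semimartingale with characteristics $a_{J_t}\D t$, $\sigma^2_{J_t}\D t$
and $\nu_{J_t}(\D y)\D t$, relative to the truncation $y\1{y<1}$. There are
increasing stopping times $\zeta_n$ with limit at least $\zeta$, and continuous
integrable functions $c_n>0$ on $(0,1]$, such that
\begin{equation}\label{e:D}
1+|a_j|+\int_0^\infty(y\wedge1-z)^+\nu_j(\D y)\le\sigma_j^2\,c_n(z),
\qquad 0<z\le1,
\end{equation}
for every phase $j$ visited before $\zeta_n$.
\end{assD}

Note that $\int_0^1(y\wedge1-z)^+\D z=\frac12(y\wedge 1)^2$. Hence \eqref{e:D}
holds on any set of phases where $a$ and $1/\sigma$ are bounded and the tails
of the $\nu_j$ are dominated by those of a single \levy measure. No continuity
of the coefficients is required, and the Brownian part may be correlated with
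the phase.

\section{Occupation times and excursions}\label{s:occ}

\subsection{Local time at a level}

By a \emph{local time} we mean a locally finite random measure on $[0,\zeta)$
of the form
\[
L(0,\D t)=\D L^c_t+\sum_{s\ge0}\1{X_s=0}\,b(J_s)\,\delta_s(\D t),
\]
where $L^c$ is a continuous additive functional carried by $\{X=0\}$ and
$b\ge0$ is nearly Borel. The same functional of $(X-x,J)$ is denoted by
$L(x,\D t)$. We regard $L(x,\theta)$ as a measure on $E$, with
$L(x,\theta)f=\int_{[0,\theta)}f(J_t)L(x,\D t)$, and we define the kernel
\[
\Xi(x)f(i)=\e_i[L(0,\tau_x^+)f],\qquad x>0 .
\]
A local time is an \emph{occupation density} if almost surely
\begin{equation}\label{e:occ}
\int_0^\zeta h(t,X_t)\,\D t=\int_\R\D x\int h(t,x)\,L(x,\D t)
\qquad\text{for all Borel }h\ge0 .
\end{equation}

Under Assumption J we use, as in \cite{IP,ILT}, the occupation density of
$X^{(i)}$ during each sojourn in~$i$. If $X^{(i)}$ has bounded variation and
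drift $d_i<0$, each visit to the level has mass $b(i)=1/|d_i|$. Otherwise $0$
is regular for itself, and the occupation density is continuous and starts to
grow immediately at the initial level.

Under Assumption D we take $L(x,\D t)=\sigma_{J_t}^{-2}\D\ell^x_t$, where
$\ell^x$ is the semimartingale local time of $-X$ at $-x$. It is a continuous
additive functional by Tanaka's formula and~\cite{CJPS}, and \eqref{e:occ} is
the usual occupation formula \cite[\S IV.7]{Protter}.

\subsection{Exit systems}

The paths of $X$ are upper semicontinuous, so the set
\[
M=\{t<\zeta:X_t\ge0\}\cup[\zeta,\infty)
\]
is closed. Put $\rho=\inf\{t>0:t\in M\}$ and let
$\cG=\{s\in M:\rho\circ\vartheta_s>0\}$ be the set of starting times of
excursions below zero. As there are no negative jumps, $X_s=0$ for $s\in\cG$.
A phase $i$ is \emph{regular} if $\p_i[\rho=0]=1$ and \emph{irregular}
otherwise. We split $\cG$ into $\cG^{\rm reg}$ and $\cG^{\rm irr}$ according to
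the type of~$J_s$.

We need two classical results. The first is due to Maisonneuve
\cite[Theorems~4.1 and~5.1]{Mais}. The set $\cG^{\rm irr}$ consists of all
visits to level~0 in irregular phases, and is a countable union of graphs of
stopping times. The dual optional projection of
$\sum_{s\in\cG^{\rm reg}}(1-e^{-\rho\circ\vartheta_s})\delta_s$ is a continuous
additive functional~$\Lambda$. There is a kernel $n^*$ such that
\[
\e\sum_{s\in\cG^{\rm reg}}Z_s\,\Psi\circ\vartheta_s
=\e\int Z_t\,n^*_{J_t}[\Psi]\,\D\Lambda_t
\]
for every initial law, optional process $Z\ge0$ and path functional
$\Psi\ge0$. Each $n_i^*$ is an \emph{excursion measure}: it is $\sigma$-finite,
it is carried by $\{X_0=0,\rho>0\}$, and it has the strong Markov property at
strictly positive stopping times, with the transitions of $(X,J)$.

The second is Motoo's theorem \cite[\S66]{Sharpe}. Let $A$ and $A'$ be
continuous additive functionals. If every optional set that is a.s.\ null for
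$\D A'$ is a.s.\ null for $\D A$, then $\D A_t=r(X_t,J_t)\D A'_t$ for a finite
measurable $r\ge0$.

\begin{defn}
A local time $L$ is \emph{admissible} if, under every initial law, each
optional set that is a.s.\ null for $L(0,\cdot)$ is a.s.\ disjoint from~$\cG$.
\end{defn}

\begin{lem}\label{l:exit}
If $L$ is admissible, then there is a kernel of excursion measures $n_i$ such
that, for every initial law and all $Z$ and $\Psi$ as above,
\begin{equation}\label{e:exit}
\e\sum_{s\in\cG}Z_s\,\Psi\circ\vartheta_s
=\e\int Z_t\,n_{J_t}[\Psi]\,L(0,\D t).
\end{equation}
\end{lem}

\begin{proof}
The atoms of $L(0,\cdot)$ form a countable optional set $N$, which is null for
$\Lambda$ and for $L^c$. If an optional set $O$ is null for $L^c$, then
$O\setminus N$ is null for $L(0,\cdot)$. It therefore misses $\cG$, and $O$ is
null for~$\Lambda$. By Motoo's theorem, $\D\Lambda=r(J)\D L^c$.

If $i$ is irregular, then $0\in\cG$ holds $\p_i$-a.s., and admissibility forces
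$b(i)>0$. Put $n_i=\p_i/b(i)$ for irregular $i$, and $n_i=r(i)\1{b(i)=0}n_i^*$
for regular~$i$. In \eqref{e:exit} the integral with respect to $L^c$ accounts
for $\cG^{\rm reg}$. By the strong Markov property, the atoms account
for~$\cG^{\rm irr}$.
\end{proof}

\begin{prop}\label{p:adm}
Under Assumption J or Assumption D the occupation density is admissible.
\end{prop}

\begin{proof}
\emph{The jump case.} A point of $\cG$ in a phase of bounded variation is an
atom of $L(0,\cdot)$, so it lies in no null set. The other phases are regular.
Motoo's theorem gives $r$, with values in $[0,1]$, such that
\[
\D\Lambda=r(J)\,\D(\Lambda+L^c),\qquad \D L^c=(1-r(J))\,\D(\Lambda+L^c).
\]
If $X^{(i)}$ has unbounded variation, then $L^c$ grows $\p_i$-a.s.\ during the
first sojourn, and so $r(i)<1$. Thus $\D\Lambda\ll\D L^c$ on these phases. An
optional set that is null for $\Lambda$ misses $\cG^{\rm reg}$, and the claim
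follows.

\emph{The diffusive case.} We prove a downcrossing inequality. Fix $n$ and
choose $\delta\in(0,1]$ with $\int_0^\delta c_n\le1/4$. Let $w$ be the
continuous function that vanishes on $(-\infty,0]$ and satisfies
\[
w'(z)=1-2\int_0^{z\wedge\delta}c_n(y)\,\D y,\qquad z>0 .
\]
On $(0,\infty)$ it is concave and $\frac12\le w'\le1$. For $0<z<\delta$ and
$y>0$,
\[
w(z-y)-w(z)+yw'(z)\1{y<1}\le(y\wedge1-z)^+ .
\]
Indeed, the left side is non-positive if $y\le z$ or $y\ge1$, and for $z<y<1$
one uses $w(z)\ge zw'(z)$.

By the Meyer--It\^o formula \cite[\S IV.7]{Protter}, $w(-X)-\frac12\ell^0$ is
the sum of a local martingale and an absolutely continuous process. The
derivative of the latter is zero when $X\ge0$. In state $(-z,j)$ with
$0<z<\delta$ it equals
\begin{equation}\label{e:drift}
-\sigma_j^2c_n(z)-a_jw'(z)
+\int\big(w(z-y)-w(z)+yw'(z)\1{y<1}\big)\nu_j(\D y),
\end{equation}
which is non-positive before $\zeta_n$, by~\eqref{e:D}.

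Take $x\in(0,\delta)$ and stopping times $T\le T'$. Let $\widehat T$ and
$\widehat T'$ be the first points of $M$ at or after $T$ and $T'$. Put
$\alpha_1=\widehat T$, let $\beta_k$ be the first visit to $-x$ after
$\alpha_k$, and let $\alpha_{k+1}$ be the first point of $M$ after~$\beta_k$.
Integrate with respect to $w(-X)$ the indicator of
\[
[0,\widehat T'\wedge\zeta_n]\cap\bigcup_k(\alpha_k,\beta_k].
\]
On this set $X_-\ge-x$. The integral is non-negative at all times, and each
completed downcrossing contributes $w(x)\ge x/2$ to it. Every excursion that
starts in $[T,T')$ and reaches $-x$ before $\zeta_n$ completes one of these
downcrossings. Also, $\ell^0$ does not grow on $[T,\widehat T]$ or on
$[T',\widehat T']$. By localisation and Fatou's lemma,
\begin{equation}\label{e:down}
\e\sum_{s\in\cG}Z_s\1{\text{the excursion from $s$ reaches $-x$ before }\zeta_n}
\le\frac1x\,\e\int Z_t\,\D\ell^0_t
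\end{equation}
for $Z=\mathbf 1_{[T,T')}$. These intervals generate the optional
$\sigma$-field, so a monotone class argument, after stopping to make $\ell^0$
bounded, extends \eqref{e:down} to all optional $Z\ge0$. Every excursion is
counted on the left for some $n$ and some rational~$x$. This proves
admissibility.
\end{proof}

\section{Returns to zero and the kernels $R(x)$}\label{s:R}

Let $\gamma(t)=\sup\{s\le t:X_s\ge0\}$. We agree that $\sup\emptyset=-\infty$
and that processes vanish at time~$-\infty$. For a function $u$ on $\R\times E$
we write $u_x=u(x,\cdot)$.

\begin{thm}\label{t:semigroup}
Let $L$ be an admissible local time, for example the occupation density under
Assumption J or D. There are kernels $R(x)$, $x>0$, on $E$ with the following
properties.
\begin{enumerate}
\item For every initial law, optional $Z\ge0$ and measurable $f\ge0$,
\begin{equation}\label{e:main}
\e\int Z_{\gamma(t)}f(J_t)\,L(-x,\D t)=\e\int Z_t\,R(x)f(J_t)\,L(0,\D t).
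\end{equation}
\item $R(x+y)=R(x)R(y)$ for all $x,y>0$.
\item Suppose that $L$ is an occupation density. Let $u\ge0$ and $v$ be bounded
Borel functions that vanish above some negative level, and let
$u(X_t,J_t)-\int_0^tv(X_s,J_s)\D s$ be a right-continuous martingale under
every initial law. Then
\[
\int_0^\infty R(x)v_{-x}(i)\,\D x=0
\quad\text{whenever}\quad
\int_0^\infty R(x)(u+v^-)_{-x}(i)\,\D x<\infty .
\]
\end{enumerate}
Conversely, if $L$ is an occupation density and \eqref{e:main} holds for some
kernels $R(x)$, $x>0$, then $L$ is admissible.
\end{thm}

To see the meaning of \eqref{e:main}, let $\theta$ be a stopping time with
values in $M\cup\{\infty\}$. If $X_t<0$, then $\gamma(t)<\theta$ is equivalent
to $t<\theta$. The choice $Z=\mathbf 1_{[0,\theta)}$ therefore gives
\begin{equation}\label{e:theta}
\e[L(-x,\theta)]=\e[L(-x,\tau_0^+)]+\e[L(0,\theta)]\,R(x),
\end{equation}
and the first term on the right vanishes if $X_0\ge0$. Under Assumption~J, the
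measure $\e_i[L(0,\theta')]$ is a finite positive multiple of $\delta_i$ for
each phase $i$ with a finite holding time. Hence $R(x)$ is the
ratio~\eqref{e:ratio}.

The proof of Theorem~\ref{t:semigroup} takes three steps.

\paragraph{Step 1: Construction.}
With $n_i$ as in Lemma~\ref{l:exit}, define
\begin{equation}\label{e:Rdef}
R(x)f(i)=n_i\big[\Xi(x)f(J_{\tau_{-x}});\ \tau_{-x}<\rho\big].
\end{equation}
The first visits to $-x$ within the successive excursions that reach this level
are stopping times. By the strong Markov property at these times, the left side
of \eqref{e:main} equals $\e\sum_{s\in\cG}Z_s\Psi\circ\vartheta_s$ with
$\Psi=\Xi(x)f(J_{\tau_{-x}})\1{\tau_{-x}<\rho}$. Now \eqref{e:exit}
gives~\eqref{e:main}.

For the converse, let $O$ be an optional null set of $L(0,\cdot)$. Take
$Z=\mathbf 1_O$ and $f=1$ in \eqref{e:main} and integrate over~$x$. By
\eqref{e:occ}, the excursions that start in $O$ have total length zero, so
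there are none.

\paragraph{Step 2: Splitting at level $-x$.}
An excursion visits $-x$ before it visits $-x-y$. The strong Markov property of
$n_i$ at $\tau_{-x}>0$ and translation invariance yield
\begin{equation}\label{e:split}
R(x+y)f(i)
=n_i\Big[\e_{J_{\tau_{-x}}}[L(-y,\tau_x^+)f];\ \tau_{-x}<\rho\Big].
\end{equation}
By \eqref{e:theta} with $\theta=\tau_x^+$, we have
$\e_j[L(-y,\tau_x^+)f]=\Xi(x)R(y)f(j)$ for every~$j$. Comparison with
\eqref{e:Rdef} shows that $R(x+y)=R(x)R(y)$.

\paragraph{Step 3: The balance equation.}
Choose $\epsilon>0$ so that $u$ and $v$ vanish at all levels $\ge-\epsilon$.
Let $\kappa$ be the image of $n_i$, restricted to $\{\tau_{-\epsilon}<\rho\}$,
under the state at time $\tau_{-\epsilon}$. By \eqref{e:split} and
\eqref{e:occ},
\[
\int_0^\infty R(x)g_{-x}(i)\,\D x=\e_\kappa\int_0^{\tau_0^+}g(X_s,J_s)\,\D s
\]
for each of $g=u,v^+,v^-$. Optional stopping gives
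\[
\e_\kappa[u(X_t,J_t);t<\tau_0^+]
+\e_\kappa\int_0^{t\wedge\tau_0^+}v^-(X_s,J_s)\,\D s
=\e_\kappa\int_0^{t\wedge\tau_0^+}v^+(X_s,J_s)\,\D s .
\]
The first term is integrable in $t$, so it tends to zero along a sequence
$t\to\infty$. Passing to the limit along this sequence completes the proof.
\qed

\begin{rem}
Step 2 is the decomposition asked for in \cite[Remark~5.7]{ILT}. It uses
neither $G$ nor $H$, and it treats transient and recurrent processes alike.
\end{rem}

\begin{rem}
Let $L$ be an admissible occupation density and put
$\gamma_x(t)=\sup\{s\le t:X_s\ge X_t+x\}$. Write \eqref{e:main} for an
arbitrary level in place of $0$ and integrate over that level.
By~\eqref{e:occ},
\begin{equation}\label{e:avg}
\e\int_0^\zeta Z_{\gamma_x(t)}f(J_t)\,\D t
=\e\int_0^\zeta Z_t\,R(x)f(J_t)\,\D t .
\end{equation}
\end{rem}

\section{The generator $R$}\label{s:gen}

\subsection{The case of bounded coefficients}

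Let $V^\lambda$ be the resolvent of $(X,J)$. On functions of the phase alone it
acts as the resolvent of~$J$. The generator $Q$ of $J$ has the domain $\cD(Q)$
of all $f=V^1g$ with $g$ bounded and Borel on $E$, and $Qf=f-g$. This
determines $Qf$ up to a set of potential zero, and any version may be used.

\begin{assB}
The MAP is a Markov modulated \levy process with triplets
$(a_j,\sigma_j,\nu_j)$, and with a rate kernel $K(j;\D y,\D k)$ for the jumps
of the level that accompany changes of phase. Precisely, put $\cA=Q+\cL$, where
\begin{align*}
\cL u(x,j)={}&\tfrac12\sigma_j^2u''(x,j)+a_ju'(x,j)
+\int\big(u(x+y,k)-u(x,k)\big)K(j;\D y,\D k)\\
&+\int\big(u(x+y,j)-u(x,j)-yu'(x,j)\1{y<1}\big)\nu_j(\D y).
\end{align*}
For $u(x,j)=\varphi(x)f(j)$ with $\varphi\in C_b^2(\R)$ and $f\in\cD(Q)$, the
process $u(X_t,J_t)-\int_0^t\cA u(X_s,J_s)\D s$ is a martingale. The level,
frozen at $\zeta$, is a semimartingale with the characteristics given by~$\cL$.

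The functions $a$ and $\sigma$ and the total mass of $K$ are bounded. The tails
of the $\nu_j$ are dominated by those of a single \levy measure. The killing
rate is bounded, that is, $1\in\cD(Q)$. Finally, one of the following holds:
\begin{itemize}
\item[(B1)] $E$ is finite, $J$ is irreducible and no $X^{(i)}$ is a
subordinator;
\item[(B2)] $\inf_j\sigma_j>0$.
\end{itemize}
\end{assB}

Case (B1) falls under Assumption J. Case (B2), in which the phase process is
otherwise arbitrary, falls under Assumption D with $\zeta_n=\infty$. For
imaginary $\alpha$ the exponent is defined by
$\cA(e^{\alpha x}f)=e^{\alpha x}F(\alpha)f$, and $F(\alpha)-Q$ is a bounded
operator.

The role of row vectors is played by the space $\cX$ of finite signed measures
on $E$ that are absolutely continuous with respect to $\kappa V^1$ for some
probability $\kappa$ on~$E$. It is a Banach space under total variation, with
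positive cone~$\cX_+$. It is $\ell^1(E)$ for a countable chain, and
$L^1(\R^d)$ if $J$ is a Brownian motion.

A \emph{test function} is a product $u=\varphi f$ with
$\varphi\in C_c^\infty(-\infty,0)$ and $f\in\cD(Q)$. A \emph{strip} is a set
$I\times E$, where $I\subset(-\infty,0)$ is a compact interval.

\begin{defn}
Let $m_x\in\cX_+$ be norm-continuous in $x>0$, and put
$m(u)=\int_0^\infty m_xu_{-x}\,\D x$. The family $(m_x)$ is a
\emph{supersolution} if there is a measure $\xi\ge0$, finite on strips, such
that $\cA u\in L^1(m)$ and $m(\cA u)=-\xi(u)$ for all test functions~$u$. It is
a \emph{solution} if this holds with $\xi=0$.

The generator $S$ of a positive strongly continuous semigroup $e^{Sx}$ on $\cX$
is a \emph{left solution of} $F(\cdot)=0$ if $(\mu e^{Sx})_{x>0}$ is a solution
for every $\mu\in\cX_+$.
\end{defn}

If $E$ is finite, integration by parts and a change of variable give
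\begin{equation}\label{e:parts}
m(\cA(\varphi f))=\int_0^\infty\varphi(-x)\,\mu e^{Sx}F(S)f\,\D x
\end{equation}
for $m_x=\mu e^{Sx}$, where
\begin{equation}\label{e:FS}
\begin{split}
F(S)={}&\tfrac12S^2\Delta_\sigma^2+S\Delta_a
+\int_0^\infty\big(e^{Sy}-I-Sy\1{y<1}\big)\Delta_{\nu(\D y)}\\
&+\int_{[0,\infty)}e^{Sy}\,(Q\circ U(\D y)).
\end{split}
\end{equation}
Here $\Delta$ denotes a diagonal matrix, $\circ$ is the entrywise product,
$U_{ij}$ is the law of the jump at a switch from $i$ to $j$, and
$U_{ii}=\delta_0$. So for finite $E$ the definition says that $F(S)=0$, as
in~\cite{ILT}. For general $E$ and a continuous level, the same computation
shows that a left solution satisfies
\[
\tfrac12(\mu S^2)(\sigma^2f)+(\mu S)(af)+\mu(Qf)=0,
\qquad \mu\in\cD(S^2),\ f\in\cD(Q).
\]

\begin{thm}\label{t:generator}
Under Assumption B the maps $\mu\mapsto\mu R(x)$ form a positive strongly
continuous semigroup $e^{Rx}$ on~$\cX$. Its generator $R$ is the minimal left
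solution of $F(\cdot)=0$: it is a left solution, and every left solution $S$
satisfies $\mu e^{Sx}\ge\mu e^{Rx}$ for all $x\ge0$ and $\mu\in\cX_+$.
\end{thm}

We prepare the proof with three lemmas.

\begin{lem}\label{l:bounds}
{\bf (Step 1)} The kernels can be chosen so that, for every $h>0$,
\begin{equation}\label{e:bounds}
\sup_{x\le h,\ i}R(x)1(i)<\infty,\qquad
\sup_{x<0,\ i}\e_{x,i}\int_0^{\tau_0^+}\1{X_t\ge-h}\,\D t<\infty .
\end{equation}
\end{lem}

\begin{proof}
By the semigroup property, it suffices to prove the first bound for some $h>0$.

Assume (B1). If all the $X^{(i)}$ are pure drifts and the level has no jumps,
then the second bound and the finiteness of $\Xi(h)$ are clear. Otherwise
irreducibility gives $p=\min_j\p_j[\tau_h^+\le1]>0$. Cover the time spent in
$[-h,0)$ by successive unit intervals that begin there. The mean number of
intervals begun before $\tau_0^+$ is at most $1/p$, which gives the second
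bound. In the same way $\Xi(h)1\le C/p$, where
$C=\max_j\e_j[L(0,1)1]<\infty$. Now let $\theta$ be the first point of $M$ in
$[1,\infty)$. By \eqref{e:theta}, for $x\le1$,
\[
\e_i[L(0,1)\mathbf 1_{\{i\}}]\;R(x)1(i)\le\e_i[L(-x,\theta)1]
\le C+\max_j\Xi(1)1(j),
\]
and the first factor is positive.

Assume (B2), and take $w$ and $\delta$ from the proof of
Proposition~\ref{p:adm}. Compare \eqref{e:exit} with \eqref{e:down} for
rational $x$ and use monotonicity. This gives
\[
n_i[\tau_{-x}<\rho]\le\sigma_i^2/x,\qquad 0<x<\delta,
\]
outside a set of phases that $L$ does not charge. We put $n_i=0$ on that set,
which does not affect~\eqref{e:exit}.

Next apply the Meyer--It\^o formula to $w((-X)\wedge x)$, starting from
level~$-x$. At depths less than $x$ the drift is \eqref{e:drift}. At greater
depths the function is at its maximum, and jumps can only lower it. Hence
$w((-X)\wedge x)+\frac12w'(x)\ell^{-x}$, stopped at $\tau_0^+$, is a
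non-negative local supermartingale. It follows that
$\e_{-x,j}[\ell^{-x}_{\tau_0^+}]\le2w(x)/w'(x)\le4x$. By \eqref{e:Rdef},
\[
R(x)1\le4\sup_j\sigma_j^2/\inf_j\sigma_j^2,\qquad 0<x<\delta .
\]

For the second bound, take an increasing $\varphi\in C_b^2(\R)$ equal to
$e^{\beta x}$ on $(-\infty,1]$. At negative levels the jump terms of
$\cL\varphi$ are non-negative, so $\cL\varphi\ge e^{\beta x}$ there if $\beta$
is large. It\^o's formula for the frozen level gives
$\e_{x,i}\int_0^{\tau_0^+}e^{\beta X_t}\D t\le\sup\varphi$.
\end{proof}

\begin{lem}\label{l:C0}
{\bf (Step 2)} The kernels $R(x)$ map $\cX$ into itself, and
$\|\mu R(x)-\mu\|\to0$ as $x\downarrow0$ for every $\mu\in\cX$.
\end{lem}

\begin{proof}
Every $\mu\in\cX$ has the form $\mu f=\e_\kappa\int_0^\zeta Z_tf(J_t)\D t$ with
an optional $Z\in L^1(\p_\kappa\otimes\D t)$. Indeed, take $Z_t=e^{-t}g(J_t)$,
where $g$ is the density of $\mu$ with respect to $\kappa V^1$. By
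\eqref{e:avg}, $\mu R(x)\ll\kappa V^1$, and $\mu R(x)$ does not depend on the
choice of the kernels. It is finite by~\eqref{e:bounds}.

By \eqref{e:bounds} and density, we may assume that $Z$ is bounded, continuous
and zero from some fixed time $t_0$ on. Then \eqref{e:avg} gives
\[
\|\mu R(x)-\mu\|\le\e_\kappa\int_0^\zeta|Z_{\gamma_x(t)}-Z_t|\,\D t .
\]
For each rational $r$, the process $\sup_{[r,t]}X-X_t$ spends no time at zero
during $(r,\zeta)$. Under (B2) this follows from the occupation formula for
this semimartingale. Under (B1) it holds on each sojourn, because
$\overline{X}{}^{(i)}-X^{(i)}$ has an exponential law at an independent
exponential time. Consequently $\gamma_x(t)\uparrow t$ for almost every
$t<\zeta$, and the integrand tends to zero.

It remains to dominate the integrand for $t>t_0$ and $x\le1$. Put
$X_t^*=\sup_{[t_0,t]}X$. If $Z_{\gamma_x(t)}\ne0$, then
$0\le\gamma_x(t)<t_0$, and so
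\begin{equation}\label{e:dom}
X_t^*\le X_t+1\qquad\text{and}\qquad X_t^*\le\overline X_{t_0}.
\end{equation}
Classify the times that satisfy \eqref{e:dom} by the integer $k$ with
$k-1\le X_t^*-X_{t_0}<k$. There are at most $1+\overline X_{t_0}-X_{t_0}$
classes. In class $k$ the level is within distance 2 of $X_{t_0}+k$ and has not
reached that value since~$t_0$. By \eqref{e:bounds} and the Markov property,
the set \eqref{e:dom} has expected length at most a constant times
$\e_\kappa[1+\overline X_{t_0}-X_{t_0}]$. This is finite, because $X$ is the
sum of an increasing process, a bounded drift and a square-integrable
martingale. Dominated convergence applies.
\end{proof}

\begin{lem}\label{l:min}
{\bf (Step 3)} Every supersolution satisfies $m_{x+y}\ge m_xR(y)$ for all
$x,y>0$.
\end{lem}

\begin{proof}
We first show that $m$ is excessive for the process killed at~$\tau_0^+$.

Fix $\lambda>0$ and a strip $I\times E$. Take $\chi\in C_c^\infty(-\infty,0)$
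with $0\le\chi\le1$ and $\chi=1$ near~$I$. Take a smooth probability density
$\omega$ whose support is so small that $\chi=1$ near
$I-\operatorname{supp}\omega$. For bounded Borel $u$ put
$\tilde u(x,j)=\int u(x+y,j)\omega(y)\D y$, and define
\[
\tilde m(u)=m(\chi\tilde u),\qquad
\eta(u)=\lambda\tilde m(u)+\xi(\chi\tilde u)
+m\big(\cL(\chi\tilde u)-\chi\cL\tilde u\big).
\]
On a strip containing the support of $\chi$, the last integrand is bounded by a
constant times $\|u\|_\infty$. Above this strip it vanishes. Below it, it is
bounded by $\|u\|_\infty\cA\chi$, which is $m$-integrable since $1\in\cD(Q)$.
By dominated convergence, $\eta$ is a finite signed measure.

If $u\ge0$ vanishes off $I\times E$, then $\chi\tilde u=\tilde u$, and the last
integrand is $(1-\chi)\cL\tilde u$. Where $\chi<1$, only jumps into the support
of $\tilde u$ contribute to $\cL\tilde u$, so this is non-negative. Therefore
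\begin{equation}\label{e:etapos}
\eta\ge\lambda\tilde m\qquad\text{on }I\times E .
\end{equation}

We claim that $\tilde m=\eta V^\lambda$. Let $u=e^{\alpha x}f$ with $\alpha$
imaginary and $f\in\cD(Q)$. Then $\chi\tilde u$ is a complex test function.
Since $\cA$ commutes with translations and $Q$ commutes with multiplication
by~$\chi$,
\[
\tilde m(\cA u)=m(\chi\cA\tilde u)
=-\xi(\chi\tilde u)-m\big(\cL(\chi\tilde u)-\chi\cL\tilde u\big).
\]
Thus $\tilde m((\lambda-\cA)u)=\eta(u)$. The martingale property gives
$u=V^\lambda(\lambda-\cA)u$, so $\tilde m-\eta V^\lambda$ annihilates
$e^{\alpha x}(\lambda-F(\alpha))f$.

Now $\lambda-F(\alpha)$ maps $\cD(Q)$ onto the bounded Borel functions. To see
this, put $B=F(\alpha)-Q$ and take $\beta>\lambda+\|B\|$. The operator
$W=V^\beta(I-BV^\beta)^{-1}$ is a right inverse of $\beta-F(\alpha)$. It
satisfies $e^{\alpha x}Wg=V^\beta(e^{\alpha x}g)$, so $\|W\|\le1/\beta$. Hence
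$W(I-(\beta-\lambda)W)^{-1}$ is a right inverse of $\lambda-F(\alpha)$. It
follows that $\tilde m-\eta V^\lambda$ annihilates $e^{\alpha x}g$ for all
imaginary $\alpha$ and bounded Borel $g$, and the claim follows from the
uniqueness of Fourier transforms.

Let $V_I^\lambda$ be the resolvent killed at $\inf\{t>0:X_t\notin I\}$, and let
$g\ge0$ be bounded and zero off $I\times E$. The function $V_I^\lambda g$
vanishes off $I\times E$. The difference $V^\lambda g-V_I^\lambda g$ is bounded
and $\lambda$-excessive, so it is the increasing limit of potentials
$V^\lambda g_k$ with bounded $g_k\ge0$. As
$\eta(V^\lambda g_k)=\tilde m(g_k)\ge0$, we obtain from \eqref{e:etapos} that
\[
\tilde m(g)=\eta(V^\lambda g)\ge\eta(V_I^\lambda g)
\ge\lambda\tilde m(V_I^\lambda g).
\]
Let the support of $\omega$ shrink to~$0$. Then $\tilde m\to m$ in total
variation on $I\times E$, by the continuity of~$m_x$. Next let
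$I\uparrow(-\infty,0)$. We find that $m\ge\lambda mV_-^\lambda$ for all
$\lambda>0$, where $V^\lambda_-$ is the resolvent killed at~$\tau_0^+$. So $m$
is an excessive measure of the killed process.

This process is transient by \eqref{e:bounds}. By Hunt's approximation theorem,
an excessive measure of a transient right process is an increasing limit of
potentials; see \cite[Chapter~XII]{DM} or \cite[\S2]{Getoor}. Thus
$\kappa_kV_-^0\uparrow m$ for some measures~$\kappa_k$. By \eqref{e:theta},
translated to level $-x$ and with $\theta=\tau_0^+$,
\[
\e_{\kappa_k}[L(-x-y,\tau_0^+)]\ge\e_{\kappa_k}[L(-x,\tau_0^+)]\,R(y).
\]
Apply both sides to a bounded $f\ge0$ and integrate against
$\varphi(x)\D x$, where $\varphi\ge0$. By \eqref{e:occ}, each side becomes the
integral of a fixed non-negative function with respect to $\kappa_kV_-^0$. In
the limit,
\[
\int_0^\infty\varphi(x)\,m_{x+y}f\,\D x
\ge\int_0^\infty\varphi(x)\,m_xR(y)f\,\D x ,
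\]
and the lemma follows by continuity in~$x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:generator}]
The first statement follows from Theorem~\ref{t:semigroup} and
Lemmas~\ref{l:bounds} and~\ref{l:C0}.

Every test function is a linear combination of non-negative ones. For a
non-negative test function $u$, the bounded function $v=\cA u$ vanishes above a
strip containing the support of $u$ and is non-negative below it. By
\eqref{e:bounds}, $\int_0^\infty R(x)(u+v^-)_{-x}(i)\D x$ is bounded in~$i$. We
may therefore integrate part~3 of Theorem~\ref{t:semigroup} against
$\mu\in\cX_+$, which shows that $R$ is a left solution.

If $S$ is a left solution, then $\mu e^{S(x+y)}\ge\mu e^{Sx}R(y)$ by
Lemma~\ref{l:min}. Let $x\downarrow0$.
\end{proof}

\begin{rem}
In \cite{ILT} the matrix $R$ is singled out by the location of its eigenvalues,
using~\cite{DIKM}. Minimality needs no spectral information and no distinction
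between drift regimes. For finite $E$, minimal solutions of related equations
underlie the algorithms in~\cite{BLM}.
\end{rem}

\subsection{The countable case}

Let $E$ be countable, and let $\cS$ be the class of real matrices on $E$ with
non-negative off-diagonal entries. Split $S\in\cS$ into its diagonal part $D$
and its off-diagonal part $N$, and define
\begin{equation}\label{e:dyson}
e^{Sx}=e^{Dx}+\sum_{k\ge1}\ \int\limits_{0<x_1<\dots<x_k<x}
e^{Dx_1}Ne^{D(x_2-x_1)}\cdots Ne^{D(x-x_k)}\,\D x_1\cdots\D x_k .
\end{equation}
For finite matrices this is the usual exponential. We read \eqref{e:FS} entry
by entry, with $0\cdot\infty=0$. Each entry has a value in $(-\infty,\infty]$,
because
\begin{equation}\label{e:cp}
F(S)_{ij}=C_{ij}(S_{ii},S_{ij},S_{jj})+P_{ij}(S)
\end{equation}
with $C_{ij}$ finite and continuous and $P_{ij}\ge0$. To obtain this
decomposition, put into $P_{ij}$ the contributions of
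\begin{itemize}
\item the products $S_{ik}S_{kj}$ with $k\ne i,j$;
\item the terms of \eqref{e:dyson} with $k\ge2$, in the \levy integral over
$y<1$;
\item $e^{Sy}$, in the \levy integral over $y\ge1$;
\item the off-diagonal entries of $Q$.
\end{itemize}
What is left of the \levy integrand is $O(y^2)$ as $y\downarrow0$, locally
uniformly in $S_{ii},S_{ij},S_{jj}$. Each term of $P_{ij}(S)$ is non-negative,
and is continuous and non-decreasing in the entries of~$S$.

\begin{thm}\label{t:countable}
Under Assumption J, let $E$ be countably infinite and $J$ irreducible. There is
a matrix $R\in\cS$ such that $R(x)=e^{Rx}$ and $F(R)=0$. Moreover, $R\le S$
entrywise for every $S\in\cS$ with $F(S)\le0$.
\end{thm}

\begin{proof}
Choose finite sets $E_n\uparrow E$ on which the restriction $Q_n$ of $Q$ is
irreducible. The MAP killed on leaving $E_n$ satisfies (B1). Let $F_n$ be its
exponent and $R_n$ its matrix from Theorem~\ref{t:generator}. The denominator
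in \eqref{e:ratio} does not depend on $n$, and only finitely many phases are
visited before any time $t<\zeta$. Hence $e^{R_nx}\uparrow R(x)$ entrywise.
Differentiation at $x=0$ shows that the entries of $R_n$ increase with~$n$.

The expected sojourn times during one cycle from a fixed phase form a row
vector $v$ with finite positive entries and $vQ\le0$. Its restriction $v_n$ to
$E_n$ satisfies $v_nQ_n\le0$. By \eqref{e:parts} with $S=0$, the constant
family $m_x=v_n$ is a supersolution. Lemma~\ref{l:min} gives
$v_ne^{R_ny}\le v_n$, whence
\[
0\le\sum_{i\in E_n\setminus\{j\}}v(i)(R_n)_{ij}\le-v(j)(R_n)_{jj}.
\]
The right side decreases with $n$, so $R_n$ increases to a matrix $R$ with
finite entries. Monotone convergence in \eqref{e:dyson} gives $R(x)=e^{Rx}$,
and in \eqref{e:cp} it gives $F(R)=\lim F_n(R_n)=0$.

Suppose that $F(S)\le0$, and let $S_n$ be the restriction of $S$ to~$E_n$.
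Restriction only deletes non-negative terms from \eqref{e:cp}, so
$F_n(S_n)\le0$. By \eqref{e:parts}, $(\mu e^{S_nx})$ is a supersolution for
each $\mu\ge0$. Lemma~\ref{l:min} yields $e^{S_ny}\ge e^{R_ny}$, and so
$S_n\ge R_n$. Let $n\to\infty$.
\end{proof}

\section{Applications}\label{s:appl}

\subsection{The reflected process}

For finitely many phases, the limit law of the distance from the running
maximum is matrix-exponential; see \cite{Asmussen,Ivanovs}. The next result
extends this, and is a non-lattice analogue of the operator-geometric law
of~\cite{Tweedie}.

\begin{cor}
Under Assumption J or D, let $J$ be non-defective with a stationary
distribution~$\pi$. For $x>0$ and Borel $B\subset E$,
\[
\lim_{t\to\infty}\p_\pi[\overline X_t-X_t\ge x,\ J_t\in B]=\pi R(x)\mathbf 1_B .
\]
\end{cor}

\begin{proof}
Denote the probability by $p(t)$, and put $p=0$ on the negative half-line. By
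stationarity, $\p_\pi[\gamma_x(t)\ge r,J_t\in B]=p(t-r)$ for $r\ge0$. In
particular $p$ is non-decreasing. With $Z=\mathbf 1_{[0,1)}$, identity
\eqref{e:avg} reads
$\pi R(x)\mathbf 1_B=\int_0^\infty(p(t)-p(t-1))\D t=p(\infty)$.
\end{proof}

\subsection{Independent components}

Let $X$ be a \levy process with no negative jumps and $\sigma>0$, independent
of a non-defective phase process with semigroup~$P_t$. By time reversal of $X$,
the variables $t-\gamma_x(t)$ and $\tau_{-x}$ have the same law on $[0,t]$.
Then \eqref{e:avg} shows that, on~$\cX$,
\[
R(x)=\int_0^\infty P_t\;\p[\tau_{-x}\in\D t],
\]
which is Bochner's subordination. If $X$ and $J$ are standard Brownian motions
in $\R$ and $\R^d$, one recovers the Cauchy semigroup, and $-R$ is the square
root of the negative Laplacian. Thus $R$ may be unbounded, and $R(x)$ need not
have a bounded inverse.

\section{Conclusion}\label{s:concl}

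The semigroup property rests on two facts: an excursion cannot skip a level on
its way down, and local time registers the start of every excursion. We end
with some comments on the assumptions.

\subsection{The local bound}

Condition \eqref{e:D} cannot simply be dropped, even if $\sigma=1$ and there
are no jumps. Let $J$ be a three-dimensional Bessel process and
$X_t=X_0+J_0-J_t$, so that $a_j=-1/j$. Started from $(0,0)$, the level has no
semimartingale local time at $0$, while $\e_0[L(-x,\infty)1]=2x$. No kernel
satisfies \eqref{e:theta} for this local time.

\subsection{Subordinators}

Every one-sided MAP has an admissible local time, namely Maisonneuve's, with
$L^c=\Lambda$ and $b(i)=\e_i[1-e^{-\rho}]$. Parts 1 and 2 of
Theorem~\ref{t:semigroup} hold for it with no further assumption, so
subordinators are allowed. In general, however, it is not an occupation
density.

\subsection{Unbounded coefficients}

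For uncountable $E$ we have proved strong continuity and minimality only
under~(B2). Under Assumption J or D alone we have the semigroup property and
the balance equation of Theorem~\ref{t:semigroup}, and we leave the
characterisation of $R(x)$ in that generality open.

\begin{thebibliography}{99}

\bibitem{Asmussen} S.~Asmussen. Stationary distributions for fluid flow models
with or without Brownian noise. \emph{Stochastic Models}, 11:21--49, 1995.

\bibitem{BO} N.~G. Bean and M.~M. O'Reilly. The stochastic fluid--fluid model:
a stochastic fluid model driven by an uncountable-state process, which is a
stochastic fluid model itself. \emph{Stochastic Process. Appl.},
124:1741--1772, 2014.

\bibitem{BCG} T.~R. Bielecki, Z.~Cheng and R.~Gong. Wiener--Hopf factorization
for arithmetic Brownian motion with time-dependent drift and volatility.
arXiv:2006.01887, 2020.

\bibitem{BLM} D.~A. Bini, G.~Latouche and B.~Meini. Numerical solution of a
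matrix integral equation arising in Markov modulated L\'evy processes.
arXiv:2107.11611, 2021.

\bibitem{CJPS} E.~\c{C}inlar, J.~Jacod, P.~Protter and M.~J. Sharpe.
Semimartingales and Markov processes. \emph{Z. Wahrsch. Verw. Gebiete},
54:161--219, 1980.

\bibitem{DIKM} B.~D'Auria, J.~Ivanovs, O.~Kella and M.~Mandjes. First passage
of a Markov additive process and generalized Jordan chains.
\emph{J. Appl. Probab.}, 47:1048--1057, 2010.

\bibitem{DM} C.~Dellacherie and P.-A. Meyer. \emph{Probabilities and
Potential~C}. North-Holland, 1988.

\bibitem{Getoor} R.~K. Getoor. \emph{Excessive Measures}. Birkh\"auser, 1990.

\bibitem{Ivanovs} J.~Ivanovs. Potential measures of one-sided Markov additive
processes with reflecting and terminating barriers. \emph{J. Appl. Probab.},
51:1154--1170, 2014.

\bibitem{ILT} J.~Ivanovs, G.~Latouche and P.~Taylor. One-sided Markov additive
processes with lattice and non-lattice increments. arXiv preprint, July 2024.

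\bibitem{IP} J.~Ivanovs and Z.~Palmowski. Occupation densities in solving exit
problems for Markov additive processes and their reflections.
\emph{Stochastic Process. Appl.}, 122:3342--3360, 2012.

\bibitem{Kaspi82} H.~Kaspi. On the symmetric Wiener--Hopf factorization for
Markov additive processes. \emph{Z. Wahrsch. Verw. Gebiete}, 59:179--196, 1982.

\bibitem{Kaspi84} H.~Kaspi. Storage processes with Markov additive input and
output. \emph{Math. Oper. Res.}, 9:424--440, 1984.

\bibitem{Mais} B.~Maisonneuve. Exit systems. \emph{Ann. Probab.}, 3:399--411,
1975.

\bibitem{MZ} M.~Miyazawa and B.~Zwart. Wiener--Hopf factorizations for a
multidimensional Markov additive process and their applications to reflected
processes. \emph{Stochastic Systems}, 2:67--114, 2012.

\bibitem{Neuts} M.~F. Neuts. \emph{Matrix-Geometric Solutions in Stochastic
Models}. Johns Hopkins University Press, 1981.

\bibitem{Noba} K.~Noba. Scale operators for Cram\'er--Lundberg type Markov
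additive processes. arXiv:2609.36055, 2026.

\bibitem{Protter} P.~Protter. \emph{Stochastic Integration and Differential
Equations}. Springer, second edition, 2004.

\bibitem{Sengupta} B.~Sengupta. Markov processes whose steady state
distribution is matrix-exponential with an application to the GI/PH/1 queue.
\emph{Adv. Appl. Probab.}, 21:159--180, 1989.

\bibitem{Sharpe} M.~Sharpe. \emph{General Theory of Markov Processes}.
Academic Press, 1988.

\bibitem{Tweedie} R.~L. Tweedie. Operator-geometric stationary distributions
for Markov chains, with application to queueing models.
\emph{Adv. Appl. Probab.}, 14:368--391, 1982.

\end{thebibliography}

\end{document}
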